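\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lhat}{\widehat{\ell}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\inner}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Near-Optimal High-Probability Regret for Every Graph Parameter\\ in Adversarial Bandits with Time-Varying Feedback Graphs}
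\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial $K$-armed bandits over $T$ rounds, where an adaptive adversary picks a feedback graph $G_t$ in each round and discloses it only after the learner acts. For strongly observable graphs with independence numbers $\alpha_t$, \citet{luo23} proved a high-probability regret bound of $\otil((\sum_t\alpha_t)^{1/2}+\max_t\alpha_t)$. We give an efficient algorithm that removes the additive term, needs no observability assumption, and is near-optimal for \emph{every} graph parameter at once. For any nonnegative function $c$ on graphs, its regret is, with probability $1-\delta$, within a factor $\order(\log(KT))$ of the best guarantee available at the same confidence level to a learner who knows $c$ and $\sum_tc(G_t)$ in advance and faces an oblivious adversary. In particular, the algorithm is near-minimax for every family of directed graphs without knowing the family. The main new ingredient is a second multiplicative-weights process that learns where to explore. We show that whenever the algorithm lowers its learning rate, its own iterates certify a matching lower bound.
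\end{abstract}

\noindent\textbf{Keywords:} adversarial bandits, uninformed feedback graphs, high-probability minimax regret

\section{Introduction}\label{sec:intro}

This paper concerns adversarial bandits with directed feedback graphs~\citep{mannor11}. In each of $T$ rounds, a learner plays one of $K$ actions and pays its loss. A directed graph on the actions specifies which losses that play reveals. Full information and bandit feedback are the two best-known instances.

For a fixed graph and a long horizon, \citet{alon15} showed that the minimax expected regret is $\widetilde\Theta(\sqrt{\alpha T})$ if the graph is strongly observable with independence number $\alpha$, and $\widetilde\Theta(d^{1/3}T^{2/3})$ if it is weakly observable with weak domination number $d$. High-probability bounds were first obtained for graphs with all self-loops~\citep{alon17,neu15}. \citet{luo23} then treated strongly observable graphs $G_1,\dots,G_T$ that are chosen adaptively and disclosed only after the learner acts. Their main theorem states that, with probability $1-\order(\delta)$,
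\begin{equation}\label{eq:luo}
\Reg=\otil\Bigg(\sqrt{\sum_{t=1}^T\alpha_t\log\frac1\delta}+\max_{t\in[T]}\alpha_t\log\frac1\delta\Bigg).
\end{equation}

This guarantee has three limitations. First, one sparse graph can make it vacuous: if $K=T$, a single bandit round among $T-1$ full-information rounds makes the right-hand side at least $T$. Second, every graph must be strongly observable. The companion result of \citet{luo23} for weakly observable graphs requires seeing $G_t$ before acting. Third, the independence number can be the wrong parameter even when all self-loops are present. \citet{kocak23} observed this for a fixed known graph: a star has $\alpha=K-1$, yet its center allows $\otil(T^{2/3})$ regret for any $K$. Their algorithm uses the graph to plan its exploration, which is not possible when the graph arrives after the action.

\begin{table}[t]
\centering\small
\caption{High-probability regret when each graph is disclosed after the action; dependence on $\delta$ is omitted. A single algorithm gives the whole last column. $\Opt(c,B)$ is the minimax regret when $c$ and $B$ are known.}\label{tab:results}
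\smallskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{6.1cm}|c|c|}
\hline
Graph sequence & \citet{luo23} & \textbf{This paper}\\\hline
Strongly observable & $\otil(\sqrt{\sum_t\alpha_t}+\max_t\alpha_t)$ & $\otil(\sqrt{\sum_t\alpha_t})$\\\hline
Strongly observable, and an unknown set of $d$ nodes dominates every $G_t$ & $\otil(\sqrt{KT}+K)$ at worst & $\otil(d^{1/3}T^{2/3})$\\\hline
Weakly observable, with such a set & not covered & $\otil(d^{1/3}T^{2/3})$\\\hline
$\sum_tc(G_t)\le B$, for any unknown $c$ and $B$ & not covered & $\order(\log(KT))\cdot\Opt(c,B)$\\\hline
\end{tabular}
\end{table}

We remove all three limitations within the protocol of \citet{luo23}. Our contributions, summarized in Table~\ref{tab:results}, are as follows.
\begin{itemize}
\item Section~\ref{sec:alg} presents an algorithm and an explicit bound for arbitrary graph sequences (Theorem~\ref{thm:explicit}). For strongly observable graphs the bound is $\order(\sqrt{\sum_t\alpha_t\log(KT)\log(KT/\delta)})$, with no additive term. The algorithm also competes with exploration distributions chosen in hindsight, which can reduce the regret by a polynomial factor.
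\item Section~\ref{sec:opt} contains our main result (Theorem~\ref{thm:main}). For \emph{every} graph parameter $c$, the same algorithm attains the best possible bound in terms of $\sum_tc(G_t)$, up to a factor $\order(\log(KT))$ that does not depend on $\delta$. This holds at all horizons. The proof also characterizes the minimax regret up to the same factor.
\end{itemize}
The algorithm takes only $K$, $T$ and $\delta$ as input. Its running time in a round is linear in the number of nodes and edges of that round's graph.

\paragraph{Techniques.}
We run exponential weights on estimates of \emph{pairwise} loss differences, so that one observable quantity controls both bias and variance, with or without self-loops. The estimates build on implicit exploration~\citep{kocak14,neu15} and on the estimator that \citet{zimmert19} use for a heavy node without a self-loop. We analyze them through exponential moments, as do \citet{neu15} and \citet{foster22}. Exploration is governed by a second, unnormalized weight vector. Its update has the form of Prod and Soft-Bayes~\citep{cesa07,orseau17}, with a floor as in fixed share~\citep{herbster98}. The boundedness of this vector yields a packing inequality on every time interval, and our main technical step converts that inequality into a hard instance.

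\paragraph{Related Works.}
Besides \citet{luo23}, the closest work is \citet{kocak23}. They determine, up to logarithmic factors and at all horizons, the minimax expected regret for one known graph with all self-loops. Our lower bound follows their division of the actions into nearly optimal and costly ones, which also appears in \citet{alon15}. Duality between domination and packing was used for fixed graphs by \citet{chen21}. The use of the Bretagnolle--Huber inequality for high-probability lower bounds follows \citet{gerchinovitz16}; see also \citet{ma24}.

\citet{foster22} give high-probability bounds for general adversarial decision making. Their algorithm is given the model class and solves a minimax problem over it in each round, and their lower bound involves a localized version of the complexity in their upper bound. Unknown graph distributions have been learned under stochastic or realizability assumptions~\citep{esposito22,zhang24}, which we do not make. If the graphs are never disclosed, a small independence number does not help against adversarial losses~\citep{cohen16}.

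Two other refinements are complementary to ours, and we do not subsume them. \citet{zimmert19} and \citet{eldowa23} sharpen the logarithmic factors in the expected regret as a function of $\alpha$, the latter for undirected graphs. \citet{zhang26} obtain near-optimal expected small-loss regret for a fixed known strongly observable graph.

\section{Problem Setup and Notations}\label{sec:setup}

Let $K,T\ge2$ and $\delta\in(0,1/20]$, and write $[n]=\{1,\dots,n\}$. In round $t$, the adversary picks losses $\ell_t\in[0,1]^K$ and a directed graph $G_t$ on $[K]$, possibly depending on the earlier actions $i_1,\dots,i_{t-1}$. The learner picks $i_t\in[K]$ without seeing either. It then receives $G_t$ and the losses $\ell_{t,i}$ with $i_t\in N_t(i)$. Here $N_G(i)$ is the set of in-neighbors of $i$ in $G$, and $N_t=N_{G_t}$. This protocol is called \emph{uninformed}. The regret is
\[
\Reg=\sum_{t=1}^T\ell_{t,i_t}-\min_{i\in[K]}\sum_{t=1}^T\ell_{t,i}.
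\]

\paragraph{Observability, Independence and Domination.}
A node $i$ is \emph{strongly observable} if $i\in N_G(i)$ or $N_G(i)=[K]\setminus\{i\}$, and a graph is strongly observable if all its nodes are. Any other graph in which every $N_G(i)$ is nonempty is \emph{weakly observable}. We also allow nodes with no in-neighbor. The independence number $\alpha(G)$ is the largest size of a set with no edge between distinct members, and $\alpha_t=\alpha(G_t)$. The subgraph induced by $U$ is $G[U]$, with $\alpha(G[\emptyset])=0$. A set \emph{dominates} $G$ if it meets every $N_G(i)$.

\paragraph{Graph Parameters and Minimax Regret.}
A \emph{graph parameter} is any function $c$ from directed graphs on $[K]$ to $[0,\infty]$. It may depend on the node labels. For $B<\infty$, a graph sequence is \emph{$(c,B)$-feasible} if $\sum_{t=1}^Tc(G_t)\le B$. We only consider pairs $(c,B)$ that admit a feasible sequence.

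Let $\Opt(c,B)$ be the infimum of all $r$ for which some uninformed learner satisfies $\Pr[\Reg>r]\le\delta$ on every fixed feasible graph sequence and every fixed loss sequence. This learner may depend on $c,B,K,T$ and $\delta$.

For example, Eq.~\eqref{eq:luo} concerns the parameter that equals $\alpha(G)$ on strongly observable graphs and $\infty$ elsewhere. Taking $c=0$ on a family of graphs and $c=\infty$ elsewhere describes an adversary restricted to that family.

\paragraph{Other Notations.}
We write $\Delta_K$ for the simplex and $x(U)=\sum_{i\in U}x_i$. Logarithms are natural, and
\[
L=\log(KT),\qquad\lambda=\log(1/\delta),\qquad\Lambda=\log(8KT/\delta).
\]
Note that $L\ge1$, $\lambda\ge2.4$ and $\Lambda\le3L\lambda$. The notation $\order(\cdot)$ hides universal constants, and $\otil(\cdot)$ also hides powers of $L$. When analyzing our algorithm we condition on any internal randomness of the adversary and set $\E_t=\E[\,\cdot\mid i_1,\dots,i_{t-1}]$. Thus $\ell_t$ and $G_t$ are constant under $\E_t$.

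\section{High-Probability Regret for Arbitrary Graph Sequences}\label{sec:alg}

We first recall \textsc{Exp3-IX}, on which Eq.~\eqref{eq:luo} is based. It keeps exponential weights $p_t$ and divides each observed loss by $W_{t,i}+\eta$, where $W_{t,i}$ is the probability of observing node $i$. In expectation, a fraction $h_{t,i}=\eta/(W_{t,i}+\eta)$ of the loss is missed, and the analysis pays $\sum_ip_{t,i}h_{t,i}$ per round. This is $\otil(\eta\alpha_t)$ when all self-loops are present. It can be much larger if a node without a self-loop carries most of the weight, a case that \citet{luo23} handle by adding a positive bias.

Algorithm~\ref{alg:main} departs from this scheme in its estimator and in its exploration. It runs in epochs, doubling on an observed quantity as in \citet{alon17}. An epoch is \emph{complete} if it ends through the test in Step~6. When we analyze an epoch, $\eta$ is its learning rate, and at its last round $p_{t+1}$ and $x_{t+1}$ denote the values before the reset.

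\begin{algorithm}[t]
\caption{Exponential weights with learned exploration}\label{alg:main}
\textbf{Input:} $K,T,\delta$.

\textbf{Initialize:} $\eta=1/8$ and $\theta=1/(KT)$. Every epoch starts from $p_{t,i}=1/K$ and $x_{t,i}=\theta$ for all $i$.

\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Sample $i_t$ from $q_t=(p_t+x_t)/(1+\|x_t\|_1)$. Receive $G_t$ and the observed losses.
\item For every $i$, set $W_{t,i}=q_t(N_t(i))$ and
\[
\lhat_{t,i}=\frac{\ell_{t,i}\,\ind\{i_t\in N_t(i)\}}{W_{t,i}+\eta},\qquad
\ghat_{t,i}=\frac{(1-\ell_{t,i})\,\ind\{i_t\in N_t(i)\}}{W_{t,i}+\eta}.
\]
\item Set $z_{t,i}=p_{t,i}+\sum_{j\ne i}p_{t,j}(\lhat_{t,i}+\ghat_{t,j})$ and $p_{t+1,i}\propto p_{t,i}\exp(-\eta z_{t,i})$.
\item Set $w_{t,i}=p_{t,i}(1-p_{t,i})$, $h_{t,i}=\eta/(W_{t,i}+\eta)$, and
\[
H_t=\sum_iw_{t,i}h_{t,i},\qquad a_{t,j}=\sum_{i:\,j\in N_t(i)}w_{t,i}h_{t,i}^2 .
\]
\item Set $x_{t+1,j}=(1-\eta+a_{t,j})\,x_{t,j}+\eta\theta$ for every $j$.
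\item If the sum of $H_s$ over the current epoch is at least $\Lambda/\eta$, halve $\eta$ and start a new epoch.
\end{enumerate}
\end{algorithm}

\paragraph{Pairwise Estimates.}
The quantity $z_{t,i}\ge0$ estimates the shifted loss
\[
y_{t,i}=1+\ell_{t,i}-\inner{p_t,\ell_t}=p_{t,i}+\sum_{j\ne i}p_{t,j}\big(\ell_{t,i}+(1-\ell_{t,j})\big)\in[0,2].
\]
Comparing an action with itself requires no observation. As a result, node $i$ enters the analysis with weight $p_{t,i}(1-p_{t,i})$ in place of $p_{t,i}$, and heavy nodes need no separate treatment.

\begin{lemma}\label{lem:moments}
For every round $t$ and action $i$, we have $\E_t[z_{t,i}]\le2$,
\[
\E_t\big[e^{\eta(z_{t,i}-y_{t,i})}\big]\le1,\qquad\text{and}\qquad
\E_t\Big[\sum_jp_{t,j}e^{\eta(1-z_{t,j})}\Big]\le e^{5\eta H_t}.
\]
\end{lemma}

\paragraph{Learning Where to Explore.}
Observe that $a_{t,j}/\eta=-\partial H_t/\partial q_{t,j}$ is the marginal benefit of playing $j$ more often. Up to the floor, Step~5 increases $x_{t,j}$ when this benefit exceeds one, which is the largest possible price of a play. Part (b) of the next lemma says that the resulting exploration costs no more than the estimation error already does. Part (c) says that no action can have a large marginal benefit for long.

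\begin{lemma}\label{lem:explore}
In every epoch $\calT$, the following hold surely.
\begin{enumerate}
\item[(a)] All iterates satisfy $x_{t,j}\ge\theta$ and $\|x_t\|_1\le1$. Hence $q_t\ge(p_t+x_t)/2$ coordinatewise.
\item[(b)] $\sum_{t\in\calT}\|x_t\|_1\le1/\eta+2\sum_{t\in\calT}H_t$.
\item[(c)] For every interval $\calT'\subseteq\calT$ and action $j$, $\ \sum_{t\in\calT'}a_{t,j}\le2L+4\eta|\calT'|$.
\end{enumerate}
\end{lemma}

These two lemmas reduce the regret to the question of which epochs can be completed.

\begin{lemma}\label{lem:epochs}
Let $\bar R$ be the largest value of $\Lambda/\eta$ over complete epochs, or $0$ if there is none. With probability at least $1-\delta/2$,
\[
\Reg\le44\bar R+176\Lambda+\sqrt{T\lambda}.
\]
\end{lemma}

Since $H_t\le1$, every complete epoch satisfies
\begin{equation}\label{eq:complete}
\frac\Lambda\eta\le\sum_{t\in\calT}H_t\le T,\qquad\text{so that}\qquad\eta T\ge\Lambda\ge L\ge1 .
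\end{equation}
To bound the middle sum explicitly, we charge some nodes to an independence number and the others to an exploration distribution through Lemma~\ref{lem:explore}(c). The algorithm never needs to know this division. All proofs for this section are in Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:explicit}
Against any adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg=\order\Big(\sqrt{T\Lambda}+|\calZ|+\sqrt{AL\Lambda}+(DT\Lambda)^{1/3}+\sqrt{DSL}\Big)
\]
simultaneously for all sets $\calZ\subseteq[T]$, all sets $U_t$ of strongly observable nodes of $G_t$, and all sequences $\rho_1,\dots,\rho_T\in\Delta_K$ with at most $S$ changes, whenever $D<\infty$. Here
\[
A=\sum_{t\notin\calZ}\alpha(G_t[U_t]),\qquad D=\sum_{t\notin\calZ}\max_{i\notin U_t}\frac1{\rho_t(N_t(i))},
\]
and an empty maximum is $0$. In particular, if all graphs are strongly observable, then
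\[
\Reg=\order\Bigg(\sqrt{\sum_{t=1}^T\alpha_t\log(KT)\log\frac{KT}\delta}\Bigg).
\]
\end{theorem}

The last bound is the case $\calZ=\emptyset$ and $U_t=[K]$, and it already strengthens Eq.~\eqref{eq:luo}. If an unknown set of $d$ nodes dominates every $G_t$, take $U_t=\emptyset$ and let $\rho_t$ be uniform on that set. This gives the two middle rows of Table~\ref{tab:results}, even if $\alpha_t\ge T$ in every round. Taking $\rho_t$ uniform on $[K]$ gives $\otil(K^{1/3}T^{2/3})$ for arbitrary weakly observable graphs. Thus the lower bound of this order for uninformed learners~\citep[Theorem~9]{alon15} is matched, but it does not prevent much smaller regret on other sequences.

\section{Near-Optimal High-Probability Regret for Every Graph Parameter}\label{sec:opt}

One could try to improve Theorem~\ref{thm:explicit} by finding better graph parameters. Our main result shows that Algorithm~\ref{alg:main} already attains, up to one logarithm, every guarantee that depends on the graphs through a sum $\sum_tc(G_t)$. To state it in full, we first describe the hard instances.

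\begin{definition}\label{def:cert}
A \emph{$(c,B)$-certificate with gap $\eps\in(0,1]$} consists of a nonempty set $I\subset[K]$, an action $j_0\notin I$, a distribution $\pi$ on $I$, and a finitely supported distribution $\nu$ of pairs $(G,u)$ with $u\in[0,1]^I$. Writing
\[
J(j)=\E_\nu\Big[\sum_{i\in I}\pi_iu_i^2\,\ind\{j\in N_G(i)\}\Big],
\]
we require the following.
\begin{enumerate}
\item[(C1)] The graphs of $T$ independent draws from $\nu$ are $(c,B)$-feasible with probability at least $1/2$.
\item[(C2)] $\E_\nu[u_i]=\eps$ for every $i\in I$.
\item[(C3)] $J(j)\le\lambda/T$ for $j\in I\cup\{j_0\}$, and $J(j)\le\lambda/(\eps T)$ for all other $j$.
\end{enumerate}
Let $\Cert(c,B)$ be the supremum of $\eps T$ over all certificates, and let
\[
\Comp(c,B)=\Cert(c,B)+\min\{T,\sqrt{T\lambda}\}.
\]
\end{definition}

Informally, $j_0$ appears to be the best action, but a hidden action $i\sim\pi$ may have its loss reduced in proportion to $u_i$. The reduction can be concentrated on graphs in which $i$ is hard to observe. Playing $j$ reveals about $J(j)$ units of information. Condition (C3) says that neither $T$ cheap plays nor $\eps T$ costly plays reveal enough.

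\begin{theorem}[Main result]\label{thm:main}
There is a universal constant $C$ such that, against any adaptive adversary, the following holds with probability at least $1-\delta$. Simultaneously for all pairs $(c,B)$ with $\sum_tc(G_t)\le B$, Algorithm~\ref{alg:main} satisfies
\[
\Reg\le C\log(KT)\cdot\Comp(c,B)\le877\,C\log(KT)\cdot\Opt(c,B).
\]
Moreover, $\Comp(c,B)/877\le\Opt(c,B)\le C\log(KT)\cdot\Comp(c,B)$ for every pair $(c,B)$.
\end{theorem}

The parameter may be chosen after the game. For instance, the algorithm is nearly as good as the minimax learner who is told the set $\{G_1,\dots,G_T\}$ beforehand. The proof has two halves. The first says that certificates are lower bounds.

\begin{lemma}\label{lem:lower}
For every pair $(c,B)$, we have $\Comp(c,B)\le877\,\Opt(c,B)$.
\end{lemma}

The second says that complete epochs produce certificates.

\begin{lemma}\label{lem:extract}
With probability at least $1-\delta$, the bound of Lemma~\ref{lem:epochs} holds, and $\bar R\le4128\,L\cdot\Cert(c,B)$ for all pairs $(c,B)$ with $\sum_tc(G_t)\le B$.
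\end{lemma}

\begin{proof}[Proof sketch]
Cut a complete epoch into $\order(\eta T)$ windows of length $\order(1/\eta)$. We show that replacing $p_t$ by its coordinatewise minimum over each window preserves a constant fraction of $\sum_tH_t$. We then select a window whose contribution is large relative to its share of the budget $B$. Its pairs $(G_t,h_t)$, rescaled and diluted with a cheap graph, define $\nu$. Lemma~\ref{lem:explore}(c) bounds the information revealed by any action. The inequality $h_{t,i}W_{t,i}\le\eta$ gives a stronger bound on average over actions weighted by $p_t$, and from these we select $I$ and $j_0$.
\end{proof}

Both lemmas are proved in full in Appendix~\ref{app:opt}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\lambda>T$, then $\Reg\le T\le\Comp(c,B)$. Otherwise $\Lambda\le3L\lambda\le3L\sqrt{T\lambda}$, and on the event of Lemma~\ref{lem:extract},
\[
\Reg\le44\cdot4128\,L\cdot\Cert(c,B)+529\,L\sqrt{T\lambda}\le CL\cdot\Comp(c,B).
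\]
Algorithm~\ref{alg:main} is itself a candidate in the definition of $\Opt(c,B)$, so $\Opt(c,B)\le CL\cdot\Comp(c,B)$. The remaining inequalities follow from Lemma~\ref{lem:lower}.
\end{proof}

\paragraph{Example: Rare Weakly Observable Rounds.}
Let $\lambda\le T$, $n\in[T]$ and $d\in[K-2]$. Suppose there is full information except in at most $n$ rounds. In each of these, node $1$ is observed only by one node of $\{3,\dots,d+2\}$, chosen by the adversary. So $c$ is $0$ on the complete graph, $1$ on these $d$ graphs and $\infty$ elsewhere, and $B=n$.

Take $I=\{1\}$ and $j_0=2$. With probability $n/(2T)$, let $\nu$ draw one of the $d$ graphs uniformly and set $u_1=2\eps T/n$. Otherwise it draws the complete graph and sets $u_1=0$. Then $J(1)=J(2)=0$ and $J(j)\le2T\eps^2/(nd)$ for all $j$. This is a certificate for $\eps T=\min\{n/2,(ndT\lambda/2)^{1/3}\}$. For the upper bound, apply Theorem~\ref{thm:explicit}, either placing the exceptional rounds in $\calZ$ or taking $\rho_t$ uniform on $\{3,\dots,d+2\}$. We obtain
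\[
\Opt(c,B)=\widetilde\Theta\Big(\sqrt{T\lambda}+\min\big\{n,(ndT\lambda)^{1/3}\big\}\Big).
\]

\section{Conclusions and Open Problems}

When feedback graphs are disclosed after the action, one efficient algorithm is near-minimax with high probability under every additive constraint on the graphs. Not knowing the constraint and facing an adaptive adversary together cost at most a factor $\order(\log(KT))$.

We do not know whether this factor can be reduced. It is also open whether one algorithm can compete with a learner who knows the whole multiset of graphs but not their order.

\appendix

\section{Omitted Details in Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:moments}}

We drop the index $t$ and begin with the calculation of \citet{neu15}. For $f\in[0,1]$ and $W>0$, the inequality $s/(1+s/2)\le\log(1+s)$ for $s\ge0$ gives
\[
\frac{2\eta f}{W+\eta}\le\frac{2\eta f/W}{1+\eta f/W}\le\log\Big(1+\frac{2\eta f}W\Big).
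\]
So if $O$ is Bernoulli with mean $W$, then $\E[\exp(2\eta fO/(W+\eta))]\le1+2\eta f\le e^{2\eta f}$. This also holds for $W=0$. Hence $\exp(2\eta(\lhat_i-\ell_i))$ and $\exp(2\eta(\ghat_j-1+\ell_j))$ have conditional mean at most one. Now
\[
\eta(z_i-y_i)=p_i\cdot0+\frac{1-p_i}2\cdot2\eta(\lhat_i-\ell_i)+\sum_{j\ne i}\frac{p_j}2\cdot2\eta(\ghat_j-1+\ell_j)
\]
is a convex combination. Convexity of the exponential gives $\E_t[e^{\eta(z_i-y_i)}]\le1$. By Jensen's inequality, $\E_t[z_i]\le y_i\le2$.

For the last claim, let $r_i=1-z_i=\sum_{j\ne i}p_j(1-\lhat_i-\ghat_j)\le1$. Summing over ordered pairs of distinct actions,
\[
\sum_ip_ir_i=\sum_{i\ne j}p_ip_j(1-\lhat_i-\ghat_j)=\sum_iw_i(1-\lhat_i-\ghat_i).
\]
Its conditional mean is $\sum_iw_i(1-W_i/(W_i+\eta))=H$. Next, by Jensen's inequality and nonnegativity of the estimates,
\[
\sum_ip_ir_i^2\le\sum_{i\ne j}p_ip_j(1-\lhat_i-\ghat_j)^2\le\sum_{i\ne j}p_ip_j(1+2\lhat_i^2+2\ghat_j^2)=\sum_iw_i(1+2\lhat_i^2+2\ghat_i^2).
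\]
We have $\E_t[\lhat_i^2+\ghat_i^2]\le1/(W_i+\eta)=h_i/\eta$ and $1\le2h_i/\eta$. The last display therefore has conditional mean at most $4H/\eta$. Since $e^s\le1+s+s^2$ for $s\le1$, we get $\E_t[\sum_ip_ie^{\eta r_i}]\le1+5\eta H\le e^{5\eta H}$. \qed

\subsection{Proof of Lemma~\ref{lem:explore}}

The bound $x_{t,j}\ge\theta$ follows by induction from $a_{t,j}\ge0$. At the start of the epoch, $\|x_t\|_1=1/T$. Suppose that $\|x_t\|_1\le1$. Then $x_t(N_t(i))\le2W_{t,i}$. Using $h_{t,i}W_{t,i}=\eta(1-h_{t,i})$ and $\sum_iw_{t,i}\le1$,
\[
\inner{x_t,a_t}=\sum_iw_{t,i}h_{t,i}^2\,x_t(N_t(i))\le2\eta\sum_iw_{t,i}h_{t,i}(1-h_{t,i})\le2\eta\min\{H_t,1/4\}.
\]
Consequently,
\begin{equation}\label{eq:mass}
\|x_{t+1}\|_1\le(1-\eta)\|x_t\|_1+2\eta\min\{H_t,1/4\}+\eta/T .
\end{equation}
The right-hand side is at most $1$ because $T\ge2$, which proves (a). Summing Eq.~\eqref{eq:mass} over the epoch gives $\eta\sum_t\|x_t\|_1\le1/T+2\eta\sum_tH_t+\eta$. As $1/T+\eta\le1$, this proves (b).

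Finally, $a_{t,j}\in[0,1]$ and $\eta\le1/8$, so
\[
x_{t+1,j}/x_{t,j}\ge1-\eta+a_{t,j}\ge(1-\eta)(1+a_{t,j})\ge\exp(a_{t,j}/2-2\eta).
\]
By (a), the product of these ratios over an interval is at most $1/\theta=e^L$. Taking logarithms proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:epochs}}

Define $\zeta_t=-\log\sum_ip_{t,i}e^{-\eta z_{t,i}}\ge0$, so that
\begin{equation}\label{eq:update}
p_{t+1,i}=p_{t,i}\exp(\zeta_t-\eta z_{t,i}).
\end{equation}
Fix $k\in[T]$ and let $\calT$ be the $k$-th epoch, which may be empty. Its learning rate is $\eta=2^{-k-2}$, and the event $\{t\in\calT\}$ is determined by $i_1,\dots,i_{t-1}$. By Lemmas~\ref{lem:moments} and~\ref{lem:martingale}(a), each of the following $K+1$ inequalities fails with probability at most $e^{-\Lambda}$:
\begin{equation}\label{eq:good}
\eta\sum_{t\in\calT}(z_{t,i}-y_{t,i})\le\Lambda\quad(i\in[K]),\qquad\qquad
\sum_{t\in\calT}(\eta-\zeta_t-5\eta H_t)\le\Lambda .
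\end{equation}
By Lemma~\ref{lem:martingale}(b), the inequality
\begin{equation}\label{eq:azuma}
\sum_{t=1}^T\big(\ell_{t,i_t}-\inner{q_t,\ell_t}\big)\le\sqrt{T\lambda}
\end{equation}
fails with probability at most $\delta^2$. Let $\mathsf{Good}$ be the event that Eq.~\eqref{eq:good} holds for all $k$ and Eq.~\eqref{eq:azuma} holds. Its complement has probability at most $T(K+1)e^{-\Lambda}+\delta^2\le\delta/2$.

Work on $\mathsf{Good}$. Each weight starts an epoch at $1/K$ and ends it at most at $1$. So Eq.~\eqref{eq:update} gives, for every $i$,
\begin{equation}\label{eq:zeta}
\sum_{t\in\calT}\zeta_t\le\log K+\eta\sum_{t\in\calT}z_{t,i}\le2\Lambda+\eta\sum_{t\in\calT}y_{t,i}.
\end{equation}
Combining this with the last inequality of Eq.~\eqref{eq:good},
\[
\sum_{t\in\calT}\big(\inner{p_t,\ell_t}-\ell_{t,i}\big)=\sum_{t\in\calT}(1-y_{t,i})\le\frac{3\Lambda}\eta+5\sum_{t\in\calT}H_t .
\]
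We have $\inner{q_t,\ell_t}\le\inner{p_t,\ell_t}+\|x_t\|_1$, and Step~6 ensures $\sum_{t\in\calT}H_t\le\Lambda/\eta+1$. By Lemma~\ref{lem:explore}(b),
\[
\sum_{t\in\calT}\big(\inner{q_t,\ell_t}-\ell_{t,i}\big)\le\frac{3\Lambda+1}\eta+7\Big(\frac\Lambda\eta+1\Big)\le\frac{11\Lambda}\eta .
\]
The value $\Lambda/\eta$ doubles from one epoch to the next. In the last nonempty epoch it is at most $\max\{8\Lambda,2\bar R\}$. Its sum over nonempty epochs is therefore at most $16\Lambda+4\bar R$. Adding Eq.~\eqref{eq:azuma} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}

We may assume $\Lambda\le T$, since otherwise $\Reg\le T\le\sqrt{T\Lambda}$. By Lemma~\ref{lem:epochs}, it then suffices to bound $R=\Lambda/\eta$ for each complete epoch $\calT$. The argument is deterministic, so it covers all choices of $\calZ$, $U_t$ and $\rho_t$ at once. We start from $R\le\sum_{t\in\calT}H_t$, to which the rounds in $\calZ$ contribute at most $|\calZ|$.

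\paragraph{Nodes in $U_t$.}
If $i\in U_t$ has a self-loop, we use $w_{t,i}h_{t,i}\le2\eta q_{t,i}/(W_{t,i}+\eta)$. Apply Lemma~\ref{lem:graph} with $\gamma=\eta\ge1/T$ to the subgraph induced by these nodes. They contribute $\order(\eta L\,\alpha(G_t[U_t]))$ to $H_t$. If $i\in U_t$ has no self-loop, then $W_{t,i}=\sum_{j\ne i}q_{t,j}\ge(1-p_{t,i})/2$, so $w_{t,i}h_{t,i}\le2\eta p_{t,i}$. Such nodes contribute at most $2\eta\,\alpha(G_t[U_t])$. The total over rounds outside $\calZ$ is $\order(\eta LA)$.

\paragraph{Nodes outside $U_t$.}
Note that $\sum_iw_{t,i}h_{t,i}^2\,\rho_t(N_t(i))=\inner{\rho_t,a_t}$. By Cauchy--Schwarz,
\[
\sum_{t\in\calT\setminus\calZ}\sum_{i\notin U_t}w_{t,i}h_{t,i}
\le\Bigg(\sum_{t\in\calT\setminus\calZ}\sum_{i\notin U_t}\frac{w_{t,i}}{\rho_t(N_t(i))}\Bigg)^{1/2}\Bigg(\sum_{t\in\calT}\inner{\rho_t,a_t}\Bigg)^{1/2}.
\]
The first sum on the right is at most $D$. Split $\calT$ into at most $S+1$ intervals on which $\rho_t$ is constant. By Lemma~\ref{lem:explore}(c) and Eq.~\eqref{eq:complete}, the second sum is at most $2L(S+1)+4\eta T\le2LS+6\eta T$.

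Substituting $\eta=\Lambda/R$, we obtain
\[
R\le|\calZ|+\order(AL\Lambda/R)+\sqrt{2DSL}+\sqrt{6DT\Lambda/R}.
\]
One of the four terms is at least $R/4$. Solving for $R$ in each case proves the theorem. \qed

\section{Proofs for Section~\ref{sec:opt}}\label{app:opt}

\subsection{Proof of Lemma~\ref{lem:lower}}

Fix a learner. We construct random feasible sequences of graphs and losses, independent of the learner's random seed. If $\Pr[\Reg\ge r]>\delta$ under such a distribution, then the same holds for some fixed sequence in its support. Showing this for every learner proves $\Opt(c,B)\ge r$.

\paragraph{A Bound Valid for All Graphs.}
We first show that
\begin{equation}\label{eq:baseline}
\Opt(c,B)\ge\tfrac1{13}\min\{T,\sqrt{T\lambda}\}.
\end{equation}
Take any feasible graph sequence. Let the $\ell_{t,1}$ be independent fair bits, and let $\ell_{t,i}=1-\ell_{t,1}$ for $i\ge2$. The best action has total loss at most $T/2$, and the learner's losses are independent fair bits. Thus $\Reg\ge\Sigma_T/2$, where $\Sigma_n$ denotes a sum of $n$ independent uniform signs.

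Since $\E[\Sigma_n^4]\le3n^2$, Lemma~\ref{lem:classical}(b) and symmetry give $\Pr[\Sigma_n\ge\sqrt n/2]\ge3/32>e^{-2.4}$. Split the rounds into $k=\min\{T,\lfloor\lambda/2.4\rfloor\}\ge1$ blocks, each of length at least $T/(2k)$. With probability greater than $e^{-2.4k}\ge\delta$, every block sum is at least $\frac12\sqrt{T/(2k)}$. In that case $\Reg\ge\sqrt{kT/32}$. As $k\ge\min\{T,\lambda\}/5$, Eq.~\eqref{eq:baseline} follows.

\paragraph{The Environments.}
Now fix a certificate with gap $\eps$. Call the actions outside $I\cup\{j_0\}$ \emph{costly}. Draw $(G_t,u_t)$, $t\in[T]$, independently from $\nu$. Given these draws, all losses are independent Bernoulli variables with the following means.
\begin{itemize}
\item Under $P_0$, the mean is $1/2-\eps/16$ for $j_0$, is $1/2$ for actions in $I$, and is $1$ for costly actions.
\item Under $P_i$, for $i\in I$, the mean of $\ell_{t,i}$ is changed to $1/2-u_{t,i}/8$, and nothing else changes.
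\end{itemize}
In each environment the triples $(G_t,u_t,\ell_t)$ are i.i.d. Because the learner is uninformed, the $t$-th triple is independent of $i_1,\dots,i_t$. By (C2), the action with the smallest unconditional mean loss is $j_0$ under $P_0$ and $i$ under $P_i$. Let $\Delta(j)$ be the amount by which the mean loss of $j$ exceeds this minimum, and let $\overline{\Reg}=\sum_t\Delta(i_t)$.

Let $\sigma_t$ be the indicator that at most $\eps T$ of the plays $i_1,\dots,i_t$ are costly. Let $\mathsf A$ be the event that $\sigma_T=1$ and $j_0$ is played at least $T/2$ times. Under $P_0$, each action other than $j_0$ has gap at least $\eps/16$, and each costly action has gap at least $1/2$. Under $P_i$, the action $j_0$ has gap $\eps/16$. Therefore
\begin{equation}\label{eq:pseudo}
\overline{\Reg}\ge\eps T/32\quad\text{on $\mathsf A^c$ under $P_0$, and on $\mathsf A$ under $P_i$.}
\end{equation}
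Let $Q_0$ and $Q_i$ be the laws $P_0$ and $P_i$ conditioned on the graph sequence being feasible. By (C1), $Q_0\le2P_0$ and $Q_i\le2P_i$ as measures.

\paragraph{The Information Bound.}
Consider the transcript consisting of the learner's seed, all pairs $(G_t,u_t)$, and the losses observed in rounds with $\sigma_t=1$. The sequence $\sigma_t$ is nonincreasing. So the seed, the pairs and the recorded losses before round $t$ determine $\sigma_t$, and they determine $i_t$ when $\sigma_t=1$. In particular, the transcript determines $\mathsf A$.

Let $\KL_i$ be the relative entropy of the transcript's law under $Q_0$ with respect to its law under $Q_i$. The seed and the pairs have the same law under both. The conditioning does not alter the law of the losses given the pairs. For $u\in[0,1]$, the relative entropy of Bernoulli$(1/2)$ with respect to Bernoulli$(1/2-u/8)$ is $-\frac12\log(1-u^2/16)\le u^2/16$. The chain rule and $Q_0\le2P_0$ give
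\[
\KL_i\le\frac1{16}\E_{Q_0}\Big[\sum_t\sigma_tu_{t,i}^2\ind\{i_t\in N_t(i)\}\Big]\le\frac18\E_{P_0}\Big[\sum_t\sigma_tu_{t,i}^2\ind\{i_t\in N_t(i)\}\Big].
\]
Under $P_0$, the pair $(G_t,u_t)$ is independent of $(i_t,\sigma_t)$. At most $\eps T$ rounds with $\sigma_t=1$ have a costly play. Hence (C3) yields
\[
\sum_{i\in I}\pi_i\KL_i\le\frac18\E_{P_0}\Big[\sum_t\sigma_tJ(i_t)\Big]\le\frac18\Big(T\cdot\frac\lambda T+\eps T\cdot\frac\lambda{\eps T}\Big)=\frac\lambda4 .
\]
Choose $i$ with $\KL_i\le\lambda/4$. By Lemma~\ref{lem:classical}(a), $Q_0(\mathsf A^c)+Q_i(\mathsf A)\ge\delta^{1/4}/2$, which exceeds $4\delta$ because $\delta<1/16$. By Eq.~\eqref{eq:pseudo}, some $Q\in\{Q_0,Q_i\}$ satisfies $Q(\overline{\Reg}\ge\eps T/32)>2\delta$.

\paragraph{From Gaps to Realized Regret.}
Let $P$ be the unconditioned version of $Q$, and let $i^\circ$ be its best action. Under $P$, the variables $\Delta(i_t)-(\ell_{t,i_t}-\ell_{t,i^\circ})$ have mean zero and lie in an interval of length $2$, conditionally on the past and on $i_t$. By Lemma~\ref{lem:martingale}(b), the event $\Reg<\overline{\Reg}-2\sqrt{T\lambda}$ has $P$-probability at most $\delta^2$. Its $Q$-probability is thus at most $2\delta^2\le\delta$. It follows that $Q(\Reg\ge\eps T/32-2\sqrt{T\lambda})>\delta$. Taking the supremum over certificates,
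\[
\Cert(c,B)\le32\,\Opt(c,B)+64\sqrt{T\lambda}.
\]
If $\lambda\le T$, Eq.~\eqref{eq:baseline} now gives $\Comp(c,B)\le(32+65\cdot13)\,\Opt(c,B)=877\,\Opt(c,B)$. If $\lambda>T$, it gives $\Comp(c,B)\le2T\le26\,\Opt(c,B)$. \qed

\subsection{Proof of Lemma~\ref{lem:extract}}

We cut each epoch into consecutive \emph{windows} $\calT_1,\calT_2,\dots$. A window closes after the first round at which the sum of $\eta+\zeta_t$ over its rounds is at least $1/8$, or when the epoch or the game ends. Since $1/(8\eta)$ is an integer, a window has at most $1/(8\eta)$ rounds. For window $b$, define
\[
\bar p_{b,i}=\min_{t\in\calT_b}p_{t,i},\qquad\bar w_{b,i}=\bar p_{b,i}\sum_{j\ne i}\bar p_{b,j},\qquad
X_b=\sum_{t\in\calT_b}H_t,\qquad Y_b=\sum_{t\in\calT_b}\inner{\bar w_b,h_t}.
\]
We have $\bar w_b\le w_t$ coordinatewise for $t\in\calT_b$, so $0\le Y_b\le X_b\le1/(8\eta)$. The next lemma contains the only probabilistic step, and it does not involve $(c,B)$.

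\begin{lemma}\label{lem:windows}
With probability at least $1-\delta$, the event $\mathsf{Good}$ holds, and every complete epoch has at most $41\eta T$ windows and satisfies $\sum_bY_b\ge\Lambda/(48\eta)$.
\end{lemma}

\begin{proof}
On $\mathsf{Good}$, Eq.~\eqref{eq:zeta} gives $\sum_{t\in\calT}\zeta_t\le2\Lambda+2\eta T$. Every window but the last accumulates at least $1/8$. By Eq.~\eqref{eq:complete}, a complete epoch has at most $1+8(3\eta T+2\Lambda)\le41\eta T$ windows.

For the second claim, fix an epoch index, without conditioning on $\mathsf{Good}$ or on completeness. For each $b$, the event $\{t\in\calT_b\}$ is determined by $i_1,\dots,i_{t-1}$. Suppose it holds, and let $s\in\calT_b$. If $s\le t$, then $\sum_{s\le\tau<t}\zeta_\tau\le1/8$, because the window did not close before round $t$. So Eq.~\eqref{eq:update} gives $p_{s,i}\ge e^{-1/8}p_{t,i}$. If $s>t$, it gives $p_{s,i}\ge p_{t,i}\exp(-\eta\sum_{t\le\tau<s}z_{\tau,i})$. As the estimates are nonnegative,
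\[
\bar p_{b,i}\ge p_{t,i}\exp(-1/8-F_{t,i}),\qquad\text{where }F_{t,i}=\eta\sum_{\tau\ge t}\ind\{\tau\in\calT_b\}\,z_{\tau,i}.
\]
By Lemma~\ref{lem:moments} and the bound on the window length, $\E_t[F_{t,i}]\le1/4$. Jensen's inequality yields $\E_t[\bar p_{b,i}\bar p_{b,j}]\ge e^{-3/4}p_{t,i}p_{t,j}$, and hence $\E_t[\bar w_{b,i}]\ge e^{-3/4}w_{t,i}$. Since $h_t$ is constant under $\E_t$,
\begin{equation}\label{eq:freeze}
\E_t\big[\ind\{t\in\calT_b\}\inner{\bar w_b,h_t}\big]\ge e^{-3/4}\,\ind\{t\in\calT_b\}H_t .
\end{equation}

Let $\calH_b$ be the history just before window $b$ starts. If that window does not exist, let $\calH_b$ be the entire history and set $X_b=Y_b=0$. This is a filtration, and $X_b,Y_b$ are $\calH_{b+1}$-measurable. Put $X_b'=8\eta X_b$ and $Y_b'=8\eta Y_b$, both in $[0,1]$. Summing Eq.~\eqref{eq:freeze} over $t$ gives $\E[Y_b'\mid\calH_b]\ge e^{-3/4}\E[X_b'\mid\calH_b]$.

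On $[0,1]$ we have $e^s\le1+(e-1)s$ and $e^{-s}\le1-(1-1/e)s$. So by Lemma~\ref{lem:martingale}(a), except with probability $2e^{-\Lambda}$,
\[
\sum_{b\le T}X_b'\le(e-1)\sum_{b\le T}\E[X_b'\mid\calH_b]+\Lambda
\quad\text{and}\quad
(1-1/e)\sum_{b\le T}\E[Y_b'\mid\calH_b]\le\sum_{b\le T}Y_b'+\Lambda .
\]
Together these give $\sum_bX_b'\le e^{7/4}(\sum_bY_b'+\Lambda)+\Lambda\le6\sum_bY_b'+7\Lambda$. If the epoch is complete, then $\sum_bX_b'\ge8\Lambda$, so $\sum_bY_b'\ge\Lambda/6$, as claimed. A union bound over epochs shows that the total failure probability is at most $\delta/2+2Te^{-\Lambda}\le\delta$.
\end{proof}

The rest of the proof is deterministic. Fix an outcome in the event of Lemma~\ref{lem:windows}, a complete epoch, and any pair $(c,B)$ with $\sum_tc(G_t)\le B$. Set
\[
v=\frac\Lambda{4128\,\eta T},\qquad\eps=\frac vL .
\]
By Eq.~\eqref{eq:complete}, $\eps\le v\le1$. We construct a certificate with gap $\eps$. This proves the lemma, because $\Lambda/\eta=4128L\cdot\eps T$.

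\paragraph{Choosing a Window.}
Let $G_\circ$ minimize $c$ among $G_1,\dots,G_T$. Put $c'=c-c(G_\circ)$, $B'=B-Tc(G_\circ)$, and $c_b=\sum_{t\in\calT_b}c'(G_t)\ge0$. Then $\sum_bc_b\le B'$. Define $n_b=1/\eta+2Tc_b/B'$, with $0/0=0$. Lemma~\ref{lem:windows} gives $\sum_bn_b\le43T$, so some window satisfies
\[
\frac{Y_b}{n_b}\ge\frac\Lambda{48\eta\cdot43T}=2v .
\]
Fix this window and abbreviate $\bar p=\bar p_b$ and $\bar w=\bar w_b$.

Let $(G,h)$ be a random pair that equals $(G_t,h_t)$ with probability $1/n_b$ for each $t\in\calT_b$, and equals $(G_\circ,0)$ otherwise. This is well defined since $|\calT_b|\le n_b$. From now on, $\E$ refers to this pair. We have $c'(G)\ge0$ and $\E[c'(G)]=c_b/n_b\le B'/(2T)$. Markov's inequality therefore gives (C1). If $B'=0$, feasibility holds surely.

With $m_i=\E[h_i]\le1$, the pair has the following properties:
\begin{align}
\sum_i\bar w_im_i&\ge2v,\label{eq:p1}\\
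h_i\,\bar p(N_G(i))&\le2\eta\quad\text{for all }i,\label{eq:p2}\\
\E\Big[\sum_i\bar w_ih_i^2\,\ind\{j\in N_G(i)\}\Big]&\le3\eta L\quad\text{for all }j.\label{eq:p3}
\end{align}
The first restates the choice of the window. The second follows from $\bar p\le p_t\le2q_t$ and $h_{t,i}W_{t,i}\le\eta$. For the third, the left-hand side is at most $n_b^{-1}\sum_{t\in\calT_b}a_{t,j}\le\eta(2L+1/2)$, by Lemma~\ref{lem:explore}(c).

\paragraph{Equalizing the Means.}
Since $\sum_i\bar w_i\le1$, the nodes with $m_i<v$ contribute at most $v$ to Eq.~\eqref{eq:p1}. Group the other nodes according to the interval $[2^sv,2^{s+1}v)$ that contains $m_i$. As $1/v\le516T$, there are at most $1+\log_2(516T)\le10L$ groups. Some group $V$ therefore contributes at least $v/(10L)$. Let $[m,2m)$ be its interval, and let $\omega=\bar w(V)$. Then
\begin{equation}\label{eq:bucket}
m\ge L\eps\qquad\text{and}\qquad m\omega\ge\eps/20 .
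\end{equation}
For $i\in V$, set $u_i=\eps h_i/m_i$. Then $u_i\in[0,1]$ and $\E[u_i]=\eps$, which gives (C2) for any $I\subseteq V$. Define
\[
J_0(j)=\E\Big[\sum_{i\in V}\frac{\bar w_i}\omega\,u_i^2\,\ind\{j\in N_G(i)\}\Big].
\]
By Eqs.~\eqref{eq:p3} and~\eqref{eq:bucket}, every action $j$ satisfies
\begin{equation}\label{eq:Jmax}
J_0(j)\le\frac{\eps^2}{m^2\omega}\cdot3\eta L=3\eta\cdot\frac{L\eps}m\cdot\frac\eps{m\omega}\le60\eta .
\end{equation}
By Eqs.~\eqref{eq:p2} and~\eqref{eq:bucket},
\begin{equation}\label{eq:Javg}
\sum_j\bar p_jJ_0(j)=\sum_{i\in V}\frac{\bar w_i}\omega\cdot\frac{\eps^2}{m_i^2}\,\E\big[h_i^2\,\bar p(N_G(i))\big]
\le\sum_{i\in V}\frac{\bar w_i}\omega\cdot\frac{2\eta\eps^2}{m_i}\le\frac{2\eta\eps^2}m\le40\eta\eps\omega .
\end{equation}

\paragraph{Choosing $I$ and $j_0$.}
Call an action $j$ \emph{quiet} if $J_0(j)\le80\eta\eps$. By Eq.~\eqref{eq:Javg}, the actions that are not quiet have total $\bar p$-mass strictly less than $\omega/2$. Since $\bar w\le\bar p$, the set $V_0$ of quiet actions in $V$ satisfies $\bar w(V_0)>\omega/2$. There are two cases.
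\begin{itemize}
\item If $|V_0|\ge2$, let $j_0$ be a member of $V_0$ with the smallest weight $\bar w_{j_0}$, and let $I=V_0\setminus\{j_0\}$.
\item If $V_0=\{i\}$, then $\sum_{j\ne i}\bar p_j\ge\bar w_i>\omega/2$, so some action $j_0\ne i$ is quiet. Let $I=\{i\}$.
\end{itemize}
In both cases, every action in $I\cup\{j_0\}$ is quiet and $\bar w(I)\ge\omega/4$.

Let $\pi_i=\bar w_i/\bar w(I)$ for $i\in I$, and let $\nu$ be the law of $(G,(u_i)_{i\in I})$. Then $J\le4J_0$. Since $\Lambda\le3L\lambda$,
\[
\eta\eps=\frac\Lambda{4128\,LT}\le\frac\lambda{320\,T}.
\]
Hence $J(j)\le320\eta\eps\le\lambda/T$ for $j\in I\cup\{j_0\}$. By Eq.~\eqref{eq:Jmax}, $J(j)\le240\eta\le\lambda/(\eps T)$ for all $j$. This is (C3), and the certificate is complete. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[{\citealp[Lemma~1]{kocak14}}]\label{lem:graph}
Let $G$ be a directed graph with $n\ge1$ nodes and independence number $\alpha$. For nonnegative weights $q_i$ with sum at most one, and any $\gamma>0$,
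\[
\sum_i\frac{q_i}{q_i+q(N_G(i)\setminus\{i\})+\gamma}\le2\alpha\log\Big(1+\frac{\lceil n^2/\gamma\rceil+n}\alpha\Big)+2 .
\]
\end{lemma}

\begin{lemma}[Martingale tail bounds]\label{lem:martingale}
Let $\xi_1,\dots,\xi_n$ be adapted to a filtration $(\mathcal F_s)$, and let $r>0$.
\begin{enumerate}
\item[(a)] (Markov's inequality for the exponential.) If $\E[e^{\xi_s}\mid\mathcal F_{s-1}]\le1$ for all $s$, then $\Pr[\sum_s\xi_s>r]\le e^{-r}$.
\item[(b)] (Hoeffding--Azuma.) If $\E[\xi_s\mid\mathcal F_{s-1}]=0$ and $\xi_s$ lies in an $\mathcal F_{s-1}$-measurable interval of length $\beta$ for all $s$, then $\Pr[\sum_s\xi_s>r]\le\exp(-2r^2/(n\beta^2))$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Lower bounds on probabilities]\label{lem:classical}\leavevmode
\begin{enumerate}
\item[(a)] (Bretagnolle--Huber; see \citealp[Theorem~14.2]{lattimore20}.) For probability measures $P,Q$ and any event $\mathsf A$, we have $P(\mathsf A^c)+Q(\mathsf A)\ge\frac12\exp(-\KL(P\|Q))$.
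\item[(b)] (Paley--Zygmund.) If $\xi\ge0$ and $0<\E[\xi^2]<\infty$, then $\Pr[\xi\ge\E[\xi]/4]\ge\frac9{16}\E[\xi]^2/\E[\xi^2]$.
\end{enumerate}
\end{lemma}

\end{document}
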